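\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption}{A1}
\numberwithin{equation}{section}
\setlist{nolistsep}
\setlist[enumerate,1]{label=\alph*)}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Stability Dichotomy for Stochastically Monotone, Piecewise Homogeneous Random Walks in the Orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Many queueing networks, including networks with shortest-queue routing, are stochastically monotone Markov chains on $\Z_+^d$ whose jumps are bounded and have a law determined by finitely many linear inequalities with integer coefficients. We show that every such chain, in every dimension, obeys a dichotomy. Either it has a piecewise linear Lyapunov function, or arbitrarily light extra traffic at each station drives it to infinity at linear speed. When the empty state is accessible from every state, the first case occurs exactly when Poisson's equation for the total population has a monotone solution of at most quadratic growth. The critical traffic level is therefore sharp and, for rational data, computable to any accuracy. Nevertheless, no algorithm decides whether a given chain of this kind is stable.
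\end{abstract}

\section{Introduction}

When the service rates or routing decisions in a queueing network depend on the queue lengths, explicit formulas are rare, and monotonicity is often the only structure available. Let $X=(X_n:n\geq 0)$ be a Markov chain on $S=\Z_+^d$ with transition matrix $P$, and write $P_x$ and $E_x$ for probability and expectation when $X_0=x$. We order $S$ coordinatewise, and call $X$ \emph{stochastically monotone} if $Pf$ is non-decreasing whenever $f$ is. We call $X$ \emph{piecewise homogeneous} if its jumps are bounded and their law depends on the current state only through the signs of finitely many affine functions with integer coefficients.

After uniformization, both properties hold for Jackson networks with multi-server stations. They persist if customers, on arrival or after service, join the shortest queue in a prescribed set of stations, with ties broken in a fixed order, because every event still acts on the state through a non-decreasing map. They also hold for a server that attends to the longest queue, and for parallel servers that slow down when other queues are non-empty.

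If $X$ has a stationary distribution $\pi$ and $r$ is a $\pi$-integrable reward, cumulative rewards are studied through \emph{Poisson's equation}
\begin{align}
(P-I)g=-(r-\pi r).\label{poisson}
\end{align}
For several classes of stochastically monotone chains on the line, \citet{GI} show that a monotone $r$ leads to a monotone $g$, and \citet{IGL} use this $g$ as a Lyapunov function. That theory starts from a chain already known to be stable. For a network, the first questions are whether it is stable at all, and what its Lyapunov functions look like.

Without monotonicity, these questions have no general answer. \citet{FMM} classify homogeneous walks in orthants of low dimension and give sufficient conditions in higher dimensions. Stability of the fluid limit implies positive recurrence \citep{Dai}, but it need not imply geometric ergodicity \citep{GM}. Moreover, \citet{G02} proved that stability is undecidable, even when the jump law depends only on which queues are empty.

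With monotonicity, conditions that are sharp away from a boundary are known for particular families. \citet{Szp} treats buffered random access systems, and \citet{BJL} treat parallel queues with coupled service rates and no routing. \citet{BF} treat monotone-separable networks with general stationary inputs. Shortest-queue models have been analyzed by separate methods; see \citet{FC} and \citet{DHK}.

This paper treats all stochastically monotone, piecewise homogeneous chains at once. We prove that exactly one of two things happens. In the first case, a function of the form
\begin{align}
V(x)=\sum_{j=1}^{k}\max_{i\in D_j}c_ix_i,\label{block}
\end{align}
where $D_1,\dots,D_k$ partition the stations and the $c_i$ are positive rationals, has negative drift over a fixed number of steps outside a finite set. In the second case, some large backlog does not drain on the fluid time scale, and any extra arrivals at positive rate to every station make the chain grow linearly. The proof also identifies which stations overflow (Theorem \ref{thm1}).

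If the empty state is accessible from every state, the first case is equivalent to fluid stability. It is also equivalent to the existence of a monotone solution of \eqref{poisson}, for the total population, with at most quadratic growth, and it implies geometric ergodicity (Theorem \ref{thm2}). As the extra traffic increases, exponential tails give way to linear growth at a single threshold, which can be computed to any accuracy when the data are rational (Theorem \ref{thm3}). We do not classify recurrence at the threshold itself. Indeed, some such limitation is unavoidable, since we show that Gamarnik's undecidability theorem remains true for monotone chains (Theorem \ref{thm4}).

Our proof saturates stations and then releases them, as do \citet{Szp} and \citet{BJL}, and it uses a version of the induced chains of \citet{FMM}. When routing compares queue lengths, however, stations cannot in general be released one at a time. The new step finds a block of stations that can be released together, by iterating a monotone expectation operator. It rests on the fact that finite horizon value functions are monotone, as in \citet{GI}. Together with a translation symmetry, this makes them Lipschitz, by the observation of \citet{CT}. The resulting growth bounds are stochastic analogs of the Collatz--Wielandt bounds in \citet{GG}. For Lyapunov functions built from sums or maxima in deterministic monotone systems, see \citet{DIRR}. All statements and proofs are in Section \ref{sec2}.

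\section{The Stability Results}\label{sec2}

We first state the dichotomy, then prove it through five propositions, and finally turn to its consequences and its limits. Put $[d]=\{1,\dots,d\}$ and $|x|=\max_i|x_i|$. We write $e_i$ for the $i$'th unit vector and $\one$ for a vector of ones. Maxima and roundings of vectors are taken coordinatewise, and $C$ denotes a finite constant that may change from line to line. Our standing assumption is the following.

\begin{assumption} There exist an integer $B\geq1$ and finitely many functions $\ell_k(x)=a_k\cdot x+b_k$, with $a_k\in\Z^d$ and $b_k\in\Z$, such that
\begin{enumerate}
\item $Pf$ is non-decreasing whenever $f$ is non-decreasing;
\item $P(x,x')=0$ if $|x'-x|>B$;
\item the jump law $P(x,x+\cdot)$ depends on $x$ only through the signs (negative, zero, or positive) of the $\ell_k(x)$.
\end{enumerate}
\end{assumption}

By a), two copies of $X$ started from ordered states can be coupled so that they remain ordered at all times; see \citet{KKO}.

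We say that $P$ is \emph{drift stable} if there exist a function $V$ of the form \eqref{block} and an integer $m\geq1$ such that
\begin{align}
(P^mV)(x)\leq V(x)-1\quad\text{for all but finitely many }x.\label{drift}
\end{align}
To model extra traffic, fix $\lambda_1,\dots,\lambda_d>0$ with sum 1, and put
\begin{align}
R_\theta(x,\cdot)=(1-\theta)P(x,\cdot)+\theta\sum_{i=1}^d\lambda_i\delta_{x+e_i}(\cdot),\qquad 0\leq\theta\leq1.\label{extra}
\end{align}
For a uniformized network, this adds independent Poisson arrival streams with rates proportional to the $\lambda_i$. Each $R_\theta$ satisfies A1.

We also need the chain that a set $J\subseteq[d]$ of stations follows when all other stations are saturated. Put $I=[d]\setminus J$, and write $x=(u,y)$ and $X_n=(U_n,Y_n)$, where $u\in\Z_+^I$ and $y\in\Z_+^J$. For fixed $y$, the signs of the $\ell_k(N\one,y)$ are constant for large $N$. Let $Q_J(y,\cdot)$ be the law of $Y_1$ under $P_{(N\one,y)}$ for such $N$.

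The law of $Y_1$ under $P_{(u,y)}$ is stochastically non-decreasing in $u$. It is therefore dominated by $Q_J(y,\cdot)$ for every $u$. When $u\geq N\one$, it lies between the laws at $N\one$ and $|u|\one$, so it equals $Q_J(y,\cdot)$ once every coordinate of $u$ is large. The kernel $Q_J$ satisfies A1, with the same $B$ and with the functions $\ell_k(0,\cdot)$. By induction,
\begin{align}
E_{(u,y)}f(Y_n)\leq(Q_J^nf)(y)\label{dom}
\end{align}
for non-decreasing $f$. Furthermore, $Q_{[d]}=P$, and if $J\subseteq K$, saturating the stations $K\setminus J$ of $Q_K$ gives $Q_J$. We regard the one-point chain $Q_\emptyset$ as drift stable, with $V=0$ and $|y|=0$.

\begin{theorem}\label{thm1}
Suppose that $P$ satisfies A1. Among the sets $J$ for which $Q_J$ is drift stable, there is one, $J^*$, that contains all the others. It has the following properties.
\begin{enumerate}
\item There exist $\alpha,\theta_0>0$ such that, under $R_\theta$ with $0\leq\theta\leq\theta_0$,
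\begin{align*}
\sup_{n\geq0}E_x\exp(\alpha X_{n,i})<\infty\qquad\text{for all }x\in S,\ i\in J^*.
\end{align*}
\item If $J^*\neq[d]$, there exist $z,w\in\Z_+^d$, with $w_i>0$ exactly when $i\notin J^*$, such that under $P$, for all $t>0$ and $0<\varepsilon<1$,
\begin{align*}
\lim_{N\to\infty}P_{z+Nw}\big(X_n\geq(1-\varepsilon)Nw\text{ for all }n\leq tN\big)=1.
\end{align*}
\item For each $\theta>0$, there exists $v>0$ such that, under $R_\theta$ and from every initial state,
\begin{align*}
\liminf_{n\to\infty}X_{n,i}/n\geq v\quad\text{a.s.}\qquad\text{for all }i\notin J^*.
\end{align*}
\end{enumerate}
In particular, either $P$ is drift stable, or every $R_\theta$ with $\theta>0$ escapes to infinity at linear speed, and not both.
\end{theorem}

We begin the proof with the consequences of drift stability. Since no irreducibility is assumed, we must also single out a suitable recurrent class. A set $G$ is an \emph{upper set} if $y\in G$ and $y'\geq y$ imply $y'\in G$.

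\begin{proposition}\label{p1}
Let $Y$ be a chain on $\Z_+^J$ that satisfies A1 and is drift stable with Lyapunov function $V$.
\begin{enumerate}
\item There exist $\alpha,\delta>0$ such that, for all $y$ and $n$,
\begin{align*}
E_ye^{\alpha V(Y_n)}\leq C\big(1+e^{\alpha(V(y)-\delta n)}\big),\qquad E_yV(Y_n)\leq[V(y)-\delta n]^++C.
\end{align*}
\item There exist $\beta>0$, a recurrent state $y^*$, and an upper set $G\ni y^*$ that $Y$ cannot leave, such that $\tau=\inf\{n\geq0:Y_n=y^*\}$ satisfies
\begin{align*}
E_ye^{\beta\tau}\leq Ce^{C|y|},\qquad E_y\tau^2\leq C(1+|y|)^2\qquad\text{for }y\in G.
\end{align*}
If $0$ is accessible from every state, one can take $y^*=0$ and $G=\Z_+^J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part a) is the standard argument of \citet{Haj}. Let $F$ be the finite exceptional set in \eqref{drift}. The change in $V$ over $m$ steps is bounded, and $e^s\leq1+s+s^2$ for $|s|\leq1$. So, for small $\alpha$,
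\begin{align}
E_ye^{\alpha V(Y_m)}\leq e^{-\alpha/2}e^{\alpha V(y)},\qquad y\notin F,\label{expdrift}
\end{align}
and the left-hand side is bounded on $F$. Iteration gives the first inequality in a), and Jensen's inequality gives the second.

By \eqref{expdrift}, the hitting time $\sigma$ of $F$ satisfies $E_y\exp(\alpha\sigma/2m)\leq e^{\alpha V(y)}$. Hence $Y$ a.s.\ enters one of finitely many recurrent classes, each of which meets $F$ and is positive recurrent. Put $f(y)=\sum_i(1-2^{-y_i})$, and choose $y^*$ in a class on which the stationary mean of $f$ is largest. Let $G$ be the set of states from which $y^*$ is hit a.s. The chain cannot leave $G$.

Suppose that $y\in G$ and $y'\geq y$, and couple the two chains so that $Y_n\leq Y_n'$. By the choice of $y^*$, the time average of $f(Y_n')-f(Y_n)\geq0$ tends to 0 a.s. The chain $Y$ is at $y^*$ a positive fraction of the time. At each such time, either $Y_n'=y^*$ or $f(Y_n')-f(Y_n)\geq2^{-|y^*|-1}$. Therefore $Y'$ hits $y^*$ a.s., and $G$ is an upper set.

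From each state of the finite set $F\cap G$, the chain hits $y^*$ within a bounded number of steps with probability bounded away from 0. A geometric trials argument, together with the bound on $\sigma$, gives the bound on $E_ye^{\beta\tau}$. The bound on $E_y\tau^2$ follows from it. Finally, if $0$ is accessible from every state, there is only one recurrent class, and it contains 0.
\end{proof}

We will use the fact that an upper set in $\Z_+^J$ has only finitely many minimal elements (Dickson's lemma).

We next describe the chain far out along a ray. Fix $J\neq[d]$, and put $I=[d]\setminus J$. A \emph{direction} is a vector $w\in\Z_+^d$ with $w_i\geq1$ for $i\in I$ and $w_i=0$ for $i\in J$; we identify it with its restriction to $I$. For $x\in\Z^I\times\Z_+^J$, the signs of the $\ell_k(x+Nw)$ are constant for large $N$. We may therefore define the \emph{tangent kernel} by
\begin{align*}
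T_w(x,x')=P(x+Nw,x'+Nw)\qquad\text{for all large }N.
\end{align*}
This kernel is stochastically monotone, has jumps bounded by $B$, and commutes with translation by $w$. Under $T_w$, the component $Y$ is a Markov chain with kernel $Q_J$. We write $E^w$ for expectation under $T_w$.

The kernel $T_w$ depends on $w$ only through the signs of the $a_k\cdot w$. Let $\mathcal W$ be a finite set containing one direction for each sign pattern that occurs.

\begin{proposition}\label{p2}
Assume A1, and fix $y\in\Z_+^J$ and $\rho<\infty$. There exists $N$ with the following property. For each $u\geq N\one$, there is a $w\in\mathcal W$ such that $P(x,\cdot)=T_w(x,\cdot)$ for all $x\in S$ with $|x-(u,y)|\leq\rho$.
\end{proposition}

\begin{proof}
Otherwise, the conclusion fails along a sequence $u^1,u^2,\dots$ all of whose coordinates tend to infinity. Pass to a subsequence along which every coordinate is strictly increasing, and each $\ell_k(u^j,y)$ is constant, strictly increasing, or strictly decreasing. Then $u^2-u^1$ is a direction. Let $w\in\mathcal W$ have the same sign pattern.

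If $a_k\cdot w\neq0$, then $\ell_k(u^j,y)$ tends to infinity with the sign of $a_k\cdot w$. So, for large $j$ and $|x-(u^j,y)|\leq\rho$, none of the signs of the $\ell_k(x+Nw)$ depends on $N\geq0$. This gives $P(x,\cdot)=T_w(x,\cdot)$, a contradiction.
\end{proof}

Now suppose that $Q_J$ is drift stable, and take $y^*$ and $G$ from Proposition \ref{p1}. The extreme growth rates in the direction $w$ are
\begin{align*}
\overline\chi(w)=\limsup_{n\to\infty}\frac1nE^w_{(0,y^*)}\max_{i\in I}\frac{U_{n,i}}{w_i},\qquad
\underline\chi(w)=\liminf_{n\to\infty}\frac1nE^w_{(0,y^*)}\min_{i\in I}\frac{U_{n,i}}{w_i}.
\end{align*}
The next result bounds both rates by the mean displacement from any one state over any one horizon. Call $\phi:\Z^I\to\mathbb R$ a \emph{gauge} if it is non-decreasing and $\phi(u+w)=\phi(u)+1$.

\begin{proposition}\label{p3}
Assume A1, and suppose that $Q_J$ is drift stable. There exists $C_0>0$, depending only on $d$, $B$, and $Q_J$, such that the following hold for every direction $w$.
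\begin{enumerate}
\item If $\phi$ is a gauge and $h_n(u,y)=E^w_{(u,y)}\phi(U_n)$, then
\begin{align*}
h_n(u,y)&\leq h_n(u,y^*)+C_0(1+|y|)&&\text{for all }y,\\
h_n(u,y)&\geq h_n(u,y^*)-C_0&&\text{for }y\in G.
\end{align*}
\item If $u\in\Z^I$, $m\geq1$, and $\mu=E^w_{(u,y^*)}U_m-u$, then
\begin{align*}
\min_{i\in I}\frac{\mu_i}{w_i}-C_0\sqrt m\ \leq\ m\underline\chi(w)\ \leq\ m\overline\chi(w)\ \leq\ \max_{i\in I}\frac{\mu_i}{w_i}+C_0\sqrt m.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
The function $h_n$ is non-decreasing, and $h_n(u+w,y)=h_n(u,y)+1$. Because $u'\leq u+|u'-u|w$, it is 1-Lipschitz in $u$. In particular, so is $\phi=h_0$. Since the jumps are bounded,
\begin{align}
|h_n(u,y)-h_{n'}(u',y)|\leq|u-u'|+B|n-n'|.\label{lip}
\end{align}
Let $y\in G$. Since $h_0$ does not depend on its second argument, the strong Markov property gives $h_n(u,y)=E^w_{(u,y)}h_{n-\tau\wedge n}(U_{\tau\wedge n},y^*)$. By \eqref{lip} and Proposition \ref{p1},
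\begin{align}
|h_n(u,y)-h_n(u,y^*)|\leq2BE_y\tau\leq C(1+|y|),\qquad y\in G.\label{ylip}
\end{align}
Every $y$ lies below $y\vee y^*\in G$, and every $y\in G$ lies above one of the finitely many minimal elements of $G$. So a) follows from \eqref{ylip} and the monotonicity of $h_n$.

For b), start the chain from $(u,y^*)$. Then $Y_j\in G$ for all $j$, and $\sup_jE^w|Y_j|^2<\infty$ by Proposition \ref{p1}. By \eqref{lip} and \eqref{ylip}, the martingale $(h_{m-j}(U_j,Y_j):0\leq j\leq m)$ has increments bounded by $C(1+|Y_j|)$. Hence $\phi(U_m)$ has variance at most $Cm$ for every gauge $\phi$.

Apply this to each of the gauges $u'\mapsto u_i'/w_i$. For the gauge $\phi(u')=\max_i(u_i'-u_i)/w_i$, it follows that
\begin{align*}
E^w\phi(U_m)\leq\max_i\mu_i/w_i+C\sqrt m.
\end{align*}
For this $\phi$, we have $U_m\leq u+\lceil\phi(U_m)\rceil w$. Part a) then yields
\begin{align*}
h_{n+m}(u,y^*)=E^wh_n(U_m,Y_m)\leq h_n(u,y^*)+E^w\phi(U_m)+C
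\end{align*}
for all $n$. Now $h_n(u,y^*)$ differs from the expectation in the definition of $\overline\chi(w)$ by an amount that is bounded in $n$. This proves the upper bound. The lower bound is proved in the same way, with the gauge $\min_i(u_i'-u_i)/w_i$ and the second inequality of a).
\end{proof}

A negative value of $\overline\chi$ allows us to add one block to the Lyapunov function.

\begin{proposition}\label{p4}
Assume A1. If $Q_J$ is drift stable and $\overline\chi(w)<0$ for some direction $w$, then $P$ is drift stable.
\end{proposition}

\begin{proof}
Let $V_J$ be the Lyapunov function of $Q_J$. By \eqref{dom} and Proposition \ref{p1}, there exist $\delta>0$ and $C_1<\infty$ such that, for all $x=(u,y)$ and $n$,
\begin{align}
E_xV_J(Y_n)-V_J(y)\leq C_1-\delta\min(|y|,n).\label{old}
\end{align}
Put $\phi(u)=\max_iu_i/w_i$ and $\gamma=-\overline\chi(w)/2$, and take $n$ so large that $h_n(0,y^*)\leq-\gamma n$. We always have $E_x\phi(U_n)-\phi(u)\leq Bn$.

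Suppose that $|y|\leq n$, and put $N=\lceil\phi(u)\rceil$, so that $x\leq(Nw,y)$. If $N$ exceeds a bound that depends on $n$ but not on $x$, then $P$ and $T_w$ agree within distance $Bn$ of $(Nw,y)$. In that case, monotonicity and Proposition \ref{p3} give
\begin{align}
E_x\phi(U_n)\leq N+h_n(0,y)\leq\phi(u)+1-\gamma n+C_0(1+|y|).\label{new}
\end{align}
Choose an integer $A$ with $A\delta\geq\max(C_0,2B)$. The function $V(x)=AV_J(y)+\phi(u)$ has the form \eqref{block}. By \eqref{old}, its $n$-step drift is at most $AC_1-Bn$ when $|y|>n$. By \eqref{old} and \eqref{new}, it is at most $AC_1+1+C_0-\gamma n$ at all but finitely many states with $|y|\leq n$. Since $A$ does not depend on $n$, both bounds are below $-1$ for large $n$.
\end{proof}

We come to the main step. For each $K$ with $J\subsetneq K\subseteq[d]$, the preceding discussion applies to $Q_K$ in place of $P$. The directions are then supported on $K\setminus J$, and we write $\mathcal W_K$ and $\overline\chi_K$ for the corresponding objects. Because saturating $Q_K$ gives $Q_J$, the same $y^*$, $G$, and $C_0$ serve for every $K$.

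\begin{proposition}\label{p5}
Assume A1, and suppose that $Q_J$ is drift stable, where $J\neq[d]$. Then at least one of the following holds:
\begin{enumerate}
\item $\overline\chi_K(w)<0$ for some $K\supsetneq J$ and $w\in\mathcal W_K$, so that $Q_K$ is drift stable;
\item $\underline\chi(w)\geq0$ for some $w\in\mathcal W$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a) fails. Let $W$ be the largest entry of any vector in any $\mathcal W_K$. Fix $m\geq1$, and put $c=2WC_0\sqrt m$. Choose $N$ so that Proposition \ref{p2} holds for every $Q_K$, with $y=y^*$ and $\rho=Bm$. Using the original kernel $P$, define
\begin{align*}
\Phi(u)=E_{(u,y^*)}U_m,\qquad u^0=N\one,\qquad u^{j+1}=\lceil\Phi(u^j)+c\one\rceil\vee N\one.
\end{align*}
The map $\Phi$ is non-decreasing and $u^1\geq u^0$. Hence $u^0,u^1,\dots$ is a non-decreasing sequence of integer vectors. Let $D\subseteq I$ be the set of coordinates in which it is bounded.

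Suppose that $D\neq\emptyset$, and put $K=J\cup D$. The restriction of $u^j$ to $D$ is eventually equal to a fixed $\bar u\geq N\one$, while the other coordinates tend to infinity. So, for large $j$, the stations in $K$ follow $Q_K$ during the first $m$ steps from $(u^j,y^*)$. Because $\Phi(u^j)+c\one\leq u^{j+1}$, the mean $m$-step displacement of $Q_K$ from $(\bar u,y^*)$ is at most $-c$ in every coordinate of $D$. By Proposition \ref{p2}, the same is true of the tangent kernel of $Q_K$ in some direction $w\in\mathcal W_K$. Proposition \ref{p3} now gives
\begin{align*}
m\overline\chi_K(w)\leq-c/W+C_0\sqrt m<0,
\end{align*}
contrary to the failure of a).

Hence $D=\emptyset$. For large $j$, every coordinate of $u^{j+1}$ exceeds $N$, so that $\lceil\Phi(u^j)+c\one\rceil=u^{j+1}\geq u^j$. Thus $\Phi(u^j)-u^j\geq-(c+1)\one$. By Propositions \ref{p2} and \ref{p3},
\begin{align*}
\max_{w\in\mathcal W}\underline\chi(w)\geq-\frac{c+1+C_0\sqrt m}{m}.
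\end{align*}
The finite set $\mathcal W$ does not depend on $m$, and letting $m\to\infty$ gives b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We first show that a) holds for every $J$ such that $Q_J$ is drift stable. The saturated kernel of $R_\theta$ is within $\theta$ of $Q_J$ in total variation, so their $m$-step kernels are within $m\theta$. The Lyapunov function $V_J$ changes by a bounded amount in $m$ steps. Hence, for all small $\theta$, the saturated kernel of $R_\theta$ satisfies \eqref{drift} with the function $2V_J$. Proposition \ref{p1} and \eqref{dom} now give a).

Let $J$ be maximal under inclusion among the sets for which $Q_J$ is drift stable. If $J=[d]$, nothing remains to be proved. Otherwise, Proposition \ref{p5} provides a direction $w$ with $\underline\chi(w)\geq0$. Put
\begin{align*}
\psi(u)=\min_{i\in I}u_i/w_i,\qquad h_n(u,y)=E^w_{(u,y)}\psi(U_n).
\end{align*}

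To prove b), let $\eta=\varepsilon/(2t)$. By Proposition \ref{p3}, we can fix $n$ such that $h_n(0,y)\geq1-\eta n$ for all $y\in G$. There is an integer $N_0$ such that $P$ and $T_w$ agree within distance $Bn$ of $(Nw,y')$ whenever $N\geq N_0$ and $y'$ is a minimal element of $G$. A state $x=(u,y)$ with $y\in G$ and $\psi(u)\geq N_0$ lies above such a point, with $N=\lfloor\psi(u)\rfloor$. Since $G$ is an upper set that $Q_J$ cannot leave, monotonicity gives
\begin{align*}
P_x(Y_n\in G)=1,\qquad E_x\psi(U_n)\geq\psi(u)-\eta n.
\end{align*}
Start the chain from $z+Nw$, where $z=(0,y^*)$. Then $(\psi(U_{jn})+\eta jn:j\geq0)$, stopped when $\psi(U_{jn})$ first falls below $N_0$, is a submartingale with bounded increments and initial value $N$. By the maximal form of Azuma's inequality, the probability that it falls by $\varepsilon N/4$ while $jn\leq tN$ tends to 0. Since $\eta jn\leq\varepsilon N/2$ on this range and the jumps are bounded, b) follows.

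To prove c), fix $\theta>0$. The tangent kernel $T_{w,\theta}$ of $R_\theta$ is given by \eqref{extra} with $T_w$ in place of $P$. We claim that
\begin{align}
(T_{w,\theta}^n\psi)(0)\geq2\qquad\text{for some }n.\label{cert}
\end{align}
Run $T_{w,\theta}$ from 0. The choices between a $T_w$-move and an extra arrival, together with the stations of the extra arrivals, form an iid sequence. Let $\sigma$ be the first time at which a run of consecutive extra arrivals with total $(0,y^*)$ is completed, with $\sigma=0$ if $y^*=0$. Cut time into consecutive windows of length $\sum_iw_i$. Call a window \emph{good} if it consists of extra arrivals with total $w$, and let $\Gamma_n$ count the good windows contained in $(\sigma,n]$. Then $E\sigma<\infty$, and $E\Gamma_n/n$ has a positive limit.

Now condition on the iid sequence. At time $\sigma$, the state is at least $(-B\sigma w,y^*)$. Delete all later extra arrivals, except those in the windows counted by $\Gamma_n$. By monotonicity, this can only lower the conditional mean of $\psi(U_n)$. Each remaining window is a translation by $w$, which commutes with $T_w$. Therefore
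\begin{align*}
(T_{w,\theta}^n\psi)(0)\geq-BE\sigma+\min_{0\leq j\leq n}h_j(0,y^*)+E\Gamma_n.
\end{align*}
(On $\{\sigma>n\}$, we use only that $\psi(U_n)\geq-B\sigma$ and $h_0(0,y^*)=0$.) The middle term is $o(n)$ because $\underline\chi(w)\geq0$. This proves \eqref{cert}.

Every state $(u,y)$ lies above $\lfloor\psi(u)\rfloor w$. So \eqref{cert} and monotonicity provide an $N_1$ such that $(R_\theta^n\psi)(u,y)\geq\psi(u)+1$ whenever $\psi(u)\geq N_1$. If $\psi(U_0)$ is large enough, Azuma's inequality shows that $\psi(U_{jn})\geq N_1$ for all $j$ with probability at least $1/2$. On that event, the strong law for martingales gives
\begin{align}
\liminf_{j\to\infty}\psi(U_j)/j\geq1/n.\label{speed}
\end{align}
From any state, a run of extra arrivals of fixed length raises $\psi$ to the required level. Hence the probability of the shift-invariant event \eqref{speed} is bounded away from 0, uniformly in the initial state. By L\'evy's zero-one law, it equals 1. This proves c).

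Finally, if $Q_{J'}$ is drift stable, the stations in $J'$ satisfy a). By c), they all belong to $J$. So $J^*=J$ contains every such $J'$.
\end{proof}

The proof gives an explicit test when each $\ell_k$ involves only one coordinate. Suppose that $Q_J$ is drift stable. For $i\notin J$, let $\mu_i(J)$ be the mean jump of station $i$ when the stations outside $J$ exceed all of their thresholds, and those in $J$ have the stationary distribution of $Q_J$ on the class of $y^*$. Start from $J=\emptyset$, and repeatedly add any station $i$ with $\mu_i(J)<0$. This procedure always ends at $J^*$.

To see this, note that $n^{-1}E^w_{(0,y^*)}U_{n,i}\to\mu_i(J)$ for each of the tangent kernels. So Proposition \ref{p4}, applied to $Q_{J\cup\{i\}}$, justifies each addition. When no addition is possible, case a) of Proposition \ref{p5} fails, and this was our only use of the maximality of $J$. The test has the same form as those of \citet{Szp} and \citet{BJL}, but it also allows routing.

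We now relate the dichotomy to Poisson's equation and to other notions of stability. Let $r(x)=\sum_ix_i$ and $\tau=\inf\{n\geq0:X_n=0\}$.

\begin{theorem}\label{thm2}
Suppose that $P$ satisfies A1 and that $0$ is accessible from every state. The following are equivalent:
\begin{enumerate}
\item $P$ is drift stable;
\item $R_\theta$ has a stationary distribution for some $\theta>0$;
\item for some $t>0$, $E_x|X_{\lceil t|x|\rceil}|/|x|\to0$ as $|x|\to\infty$;
\item $E_x\tau\leq C(1+|x|)$ for all $x$;
\item $P$ has a stationary distribution $\pi$ with $\pi r<\infty$, and \eqref{poisson} has a non-decreasing solution with $g(x)\leq C(1+|x|)^2$.
\end{enumerate}
Under these conditions, $\pi$ has a finite exponential moment and $X$ is geometrically ergodic. Conversely, geometric ergodicity implies a)--e), provided there exists $L$ such that, for every $N$, some state $x\geq N\one$ can be reached from $0$ within $LN$ steps.
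\end{theorem}

\begin{proof}
Parts a) and c) of Theorem \ref{thm1} show that a) and b) are equivalent. Assume a). Proposition \ref{p1} gives c), d), and the existence of a stationary distribution $\pi$ with a finite exponential moment.

Under the ordered coupling, the chains started from $x$ and from 0 meet by the time the upper one hits 0, and we keep them together thereafter. As in \citet{GI}, this produces a monotone solution. Indeed,
\begin{align*}
g(x)=\sum_{n=0}^\infty\big((P^nr)(x)-(P^nr)(0)\big)\leq E_x\sum_{n=0}^{\tau-1}r(X_n)\leq dE_x\big[\tau(|x|+B\tau)\big]\leq C(1+|x|)^2,
\end{align*}
and each term of the series is non-negative and non-decreasing in $x$. Since $\pi g<\infty$, we have $(P^nr)(0)\to\pi r$, and hence $(P^nr)(x)\to\pi r$. The series for $g-Pg$ therefore telescopes to $r-\pi r$, which proves e).

The same coupling bounds the total variation distance between $P^n(x,\cdot)$ and $\pi$ by $P_x(\tau>n)+\sum_{x'}\pi(x')P_{x'}(\tau>n)$. We have $P_x(\tau>n)\leq\min(1,Ce^{C|x|-\beta n})$, and $\pi$ has exponential tails. So $X$ is geometrically ergodic.

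If a) fails, part b) of Theorem \ref{thm1}, with $\varepsilon=1/2$, contradicts both c) and d). It also contradicts e). For if $g$ is a non-decreasing solution of \eqref{poisson}, $x=z+Nw$, and $n=\lfloor tN\rfloor$, then for large $N$,
\begin{align*}
g(x)-g(0)\geq g(x)-E_xg(X_n)=\sum_{j=0}^{n-1}\big(E_xr(X_j)-\pi r\big)\geq tN^2/4,
\end{align*}
and $t$ is arbitrary.

Finally, suppose that $X$ is geometrically ergodic. By Kendall's theorem (Theorem 15.1.1 of \citet{MT}), geometric convergence of $P^n(0,0)$ to a positive limit implies that the return time to 0 has a finite exponential moment, of order $\beta$, say. Let $p$ be the smallest positive entry of $P$. By hypothesis, some $x\geq N\one$ is reached from 0, before any return to 0, with probability at least $p^{LN}$. Hence $E_xe^{\beta\tau}\leq Cp^{-LN}$, and $E_x\tau\leq CN$ by Jensen's inequality. Since $E_x\tau$ is non-decreasing in $x$, d) follows.
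\end{proof}

Each side of the dichotomy has a finite certificate, namely \eqref{drift} or \eqref{cert}. This allows us to locate the transition.

\begin{theorem}\label{thm3}
Suppose that $P$ satisfies A1. There exists $\theta_c\in[0,1]$ such that $R_\theta$ is drift stable if and only if $\theta<\theta_c$. For $\theta<\theta_c$, it has a stationary distribution with a finite exponential moment. For $\theta>\theta_c$, we have $\liminf_n|X_n|/n>0$ a.s.\ from every initial state. If the jump probabilities and the $\lambda_i$ are rational, an algorithm computes $\theta_c$ to any prescribed accuracy from these numbers and the $\ell_k$.
\end{theorem}

\begin{proof}
The set of $\theta$ for which $R_\theta$ is drift stable does not contain 1. It is relatively open in $[0,1]$, by the total variation argument used for part a) of Theorem \ref{thm1}. If $\theta<\theta'$, then $R_{\theta'}$ is obtained from $R_\theta$ through \eqref{extra}, with parameter $(\theta'-\theta)/(1-\theta)$. So if $R_\theta$ is not drift stable, Theorem \ref{thm1} shows that $R_{\theta'}$ escapes at linear speed, and hence is not drift stable either. Together with Proposition \ref{p1}, this proves all but the last assertion.

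Let $\theta>0$ be rational. For a given $V$ and $m$, the quantity $(R_\theta^mV)(x)$ is a finite sum over sequences of jumps. The inequality $(R_\theta^mV)(x)\leq V(x)-1$ is therefore a Boolean combination of linear inequalities in $x$ with rational coefficients. Whether it holds at every point of $S$ outside a given box can be decided by solving finitely many integer linear programs. Enumerating $V$, $m$, and the box gives a first procedure, which halts exactly when $\theta<\theta_c$.

A second procedure enumerates the non-zero $w\in\Z_+^d$ and the integers $n$, and tests \eqref{cert}, which is a finite rational computation. By the proof of Theorem \ref{thm1}, applied to $R_{\theta_c}$, it halts if $\theta>\theta_c$. By the same proof, if it halts, then $R_\theta$ escapes at linear speed, so that $\theta\geq\theta_c$.

Given a rational interval containing $\theta_c$, let $\theta_1<\theta_2$ trisect it. Run the first procedure at $\theta_1$ and the second at $\theta_2$ in parallel. At least one of them halts, and either outcome removes a third of the interval.
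\end{proof}

We make no claim about the running time of this algorithm. Our last result shows that it cannot be made exact: one cannot always decide whether $\theta_c>0$. The encoding of counter machines as walks is due to \citet{G02}, and the detection of halting through a stationary probability to \citet{G07}. What is needed in addition is to make the walk monotone, and to balance one queue exactly. For the latter, we choose the solution of Poisson's equation first and the reward afterwards.

\begin{theorem}\label{thm4}
Consider the stochastically monotone chains on $\Z_+^d$, with $d$ part of the input, that have rational transition probabilities, jumps in $\{-1,0,1\}^d$ whose law depends only on the set of positive coordinates, and $0$ accessible from every state. No algorithm decides whether such a chain has a stationary distribution, and none decides whether it is drift stable.
\end{theorem}

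\begin{proof}
A two-counter machine has instructions $1,\dots,q$, where $q\geq2$. It starts at instruction 1 with both counters at zero, and halts at instruction $q$. Every other instruction either increments a counter and moves to a specified instruction, or tests a counter, decrements it if it is positive, and moves to an instruction determined by the outcome. Whether such a machine halts is undecidable; see \citet{Min}.

Put $k=q+2$. We encode a configuration as a vector $y\in\Z_+^k$, whose first $q$ coordinates form the indicator of the current instruction and whose last two are the counters. Define $M:\Z_+^k\to\Z_+^k$ as follows. Put $M(0)=e_1$. If exactly one of the first $q$ coordinates is positive, and its index $j$ is less than $q$, then $M$ executes instruction $j$: it updates the counters and moves one unit from coordinate $j$ to that of the next instruction. In all other cases, $M(y)=y$. Then $M(y)-y$ depends only on the support of $y$, and
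\begin{align}
[y-\one]^+\leq M(y)\leq y+\one.\label{sandwich}
\end{align}
Let $s(y)$ be the number of positive coordinates of $y$, and put $\epsilon=1/(12k^2)$. With $\xi$ uniform on $[0,1]$, the chain $Y$ moves from $y$ to
\begin{align*}
\begin{cases}
y+\one,&\xi\leq\epsilon s(y),\\
M(y),&\epsilon s(y)<\xi\leq\epsilon(s(y)+1),\\
[y-\one]^+,&\xi>\epsilon(s(y)+1).
\end{cases}
\end{align*}
This map is non-decreasing for each $\xi$. Indeed, ordered states $y\leq y'$ with the same support make the same jump. If their supports differ, then $s(y')\geq s(y)+1$. In that case, either $y'$ moves to $y'+\one$ or $y$ moves to $[y-\one]^+$, and \eqref{sandwich} shows that the order is preserved. Also, $Y$ satisfies \eqref{drift} with $V(y)=2|y|$ and $m=1$, and 0 is accessible from every state. Let $\nu$ be its stationary distribution.

Every state accessible from 0 has the form $j\one+y$ with $j\geq0$, where $y$ is either a configuration reached by the machine or a vector whose first $q$ coordinates vanish. To see that the three moves preserve this form, note that $M$ does nothing when $j\geq1$, and that the downward move erases the instruction when $j=0$. Conversely, every configuration reached by the machine is accessible from 0. Let $H$ be the set of states in which coordinate $q$ is the only positive one among the first $q$. Then $\nu(H)>0$ if and only if the machine halts.

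Now put $g(y)=\sum_iy_i$ and $f(y)=g(y)-E_yg(Y_1)$. Then $\nu f=0$, and $g$ solves Poisson's equation for $f$. Since $|g(M(y))-g(y)|\leq1$,
\begin{align*}
|f(y)-s(y)|\leq\epsilon\big(k^2+1+k(k+1)\big)\leq1/4.
\end{align*}
Let $\tilde f(y)=f(y)-1/4$ for $y\in H$, and $\tilde f(y)=f(y)$ otherwise. This function depends only on the support of $y$ and is within $1/2$ of $s(y)$. It is therefore non-decreasing.

Add one more queue, given by $Z_{n+1}=[Z_n+\zeta_{n+1}]^+$. Given the past, $\zeta_{n+1}\in\{-1,1\}$ is independent of $Y_{n+1}$ and has mean $\tilde f(Y_n)/(2k)$. The chain $X=(Y,Z)$ belongs to the class in the statement.

If the machine halts, then $\nu\tilde f<0$. Take $J$ to be the coordinates of $Y$, and $w$ the unit vector of $Z$. Then $\overline\chi(w)=\nu\tilde f/(2k)<0$. By Proposition \ref{p4}, $X$ is drift stable, and so it has a stationary distribution.

If the machine does not halt, then $\tilde f=f$ at every state accessible from 0. Started from 0, the process $2kZ_n+g(Y_n)$ has bounded increments. Its drift is zero when $Z_n>0$ and strictly positive when $Z_n=0$. If $X$ had a stationary distribution, 0 would be positive recurrent. The strong law for martingales would then force $2kZ_n+g(Y_n)$ to grow linearly, which contradicts recurrence. So $X$ has no stationary distribution, and it is not drift stable.
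\end{proof}

\end{document}
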